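# An augmented Lagrangian algorithm of polynomial cost for nonconvex problems in Hilbert space that satisfy a Gårding inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the total cost, discretization included, of an augmented Lagrangian method for nonconvex equality constrained problems in Hilbert space. We assume Lipschitz derivatives, nearly feasible starting points, and uniform surjectivity of the constraint derivative on a bounded, nearly feasible level set. We also assume two inequalities relative to a nested family of subspaces: a consistency estimate with known constants and an inequality of Gårding type. The algorithm refines the discretization while it minimizes, and then returns to the coarsest level that keeps half of the decrease of a merit function. Its iterates and multipliers stay in a compact set. It reaches a Karush-Kuhn-Tucker residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations on levels $O(\log(1/\varepsilon))$. No second-order condition, regularity of solutions or discrete inf-sup condition is required. For strongly quasiconvex integrals with Lipschitz stress on polyhedral domains, unconstrained or with a divergence constraint, this gives approximate equilibria at a cost polynomial in $1/\varepsilon$, with a degree that depends on the problem. Under the same abstract assumptions, methods that descend along a continuous path can need $\varepsilon^{-p}$ levels, for any $p<1$.

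**Key words:** Nonlinear optimization, equality constraints, infinite-dimensional optimization, augmented Lagrangian methods, complexity, coarsening, quasiconvexity

## 1 Introduction

We are interested in the cost of computing an approximate stationary point of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in X, \tag{1.1}$$

where $f:X\to\mathbb R$, $c:X\to Y$, and $X$, $Y$ are real Hilbert spaces. We work with the augmented Lagrangian

$$\Phi(x,\lambda,\mu)=f(x)+\langle\lambda,c(x)\rangle+\frac1{2\mu}\|c(x)\|^2. \tag{1.2}$$

All computations take place in nested finite-dimensional subspaces $X_n$ and $Y_n$, whose dimensions typically grow geometrically with the level $n$.

Sachs and Sartenaer [19] adapted the algorithm of [6] to this setting. They treat the discretization error as an inexact solution of the subproblem, and raise the level as the tolerances decrease. Their global convergence theorem assumes that the iterates lie in a compact set, and it does not bound the levels. Later theories in function space treat strong limit points or globally solved subproblems [13], or weak limit points under weak continuity of derivatives [3].

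The missing bound on the levels matters. Finite-dimensional complexity results [15, 21] count evaluations of the exact functions. In Hilbert space each gradient step may require a finer level than the last, so $\varepsilon^{-2}$ steps may lead to spaces of exponential dimension. Multilevel optimization methods either fix the finest level [11] or refine it without such a bound [22]. The theory of adaptive discretization does give bounds on the total cost, often optimal ones. It does so for linear or strongly monotone problems, or near a regular solution, and in terms of the approximability of that solution [4, 5, 7].

None of this covers a problem whose principal part is nonconvex. The model case is a vectorial integral $\int W(Du)$ with $W$ strongly quasiconvex in the sense of Morrey. Even for smooth $W$ with bounded second derivatives, its stationary points can be nowhere $C^1$ [16]. Its gradient flow has recently been constructed in the sense of Young measures [24]. We know of no earlier polynomial bound on the cost of computing an approximate stationary point of such an integral.

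We prove a bound of this kind for a class of problems (1.1), defined by Assumptions AS1–AS4 below. After each multiplier update we project the iterate and the multiplier onto the coarsest level that retains half of the decrease of a merit function. Each rejected level yields an inequality. One weighted sum of these inequalities shows both that the accepted level is $O(\log(1/\varepsilon))$ and that the new iterate lies in a fixed compact set. For this class, compactness of the iterates is therefore a conclusion. The algorithm produces the required regularity itself, whatever the regularity of the other stationary points.

Several ingredients are borrowed.

- The treatment of discretization error as inexactness is that of [19]; see also [1].
- The basic step is the proximal method of multipliers [18], and its descent property is proved as in [2, 21]. The merit function is of the type introduced in [8].
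- Coarsening is standard in adaptive wavelet methods [5], where it is driven by a bound on the distance to the solution. No such bound is available here. Testing truncations by function values is closer to the rank reduction of [17].
- The weighted sum is a form of Widman's hole filling [20]. Our estimate for quasiconvex integrals uses the cut-off argument behind Evans' Caccioppoli inequality [9]. See [14] for a summation of that inequality over scales, and [23] for other Gårding inequalities in this setting.

The assumptions are stated in §2 and the algorithm in §3. In §4 we prove the complexity bound, a rate of convergence, and a lower bound for methods that descend along a path. In §5 we verify the assumptions for finite element discretizations of quasiconvex problems. Two proofs are deferred to the appendix.

## 2 The problem and notation

Let $X_0\subseteq X_1\subseteq\dots$ and $Y_0\subseteq Y_1\subseteq\dots$ be finite-dimensional subspaces whose unions are dense in $X$ and $Y$. The case $Y=\{0\}$ is allowed. We write $z=(x,\lambda)\in Z=X\times Y$ and $Z_n=X_n\times Y_n$. The orthogonal projections onto $X_n$, $Y_n$ and $Z_n$ are all denoted by $\pi_n$, and $\pi_{-1}=0$. The *level* of $z$ is the least $n$ with $z\in Z_n$.

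The Lagrangian and the residual are

$$\ell(z)=f(x)+\langle\lambda,c(x)\rangle,\qquad \chi(z)=\|\nabla_x\ell(z)\|+\|c(x)\|.$$

Thus $z$ is a Karush-Kuhn-Tucker (KKT) pair if and only if $\chi(z)=0$. We also have

$$\nabla_x\Phi(x,\lambda,\mu)=\nabla_x\ell\big(x,\lambda+c(x)/\mu\big). \tag{2.1}$$

For a fixed $q\in(0,1)$ and for $b>1$ we define

$$e_i(z)=\|(\pi_i-\pi_{i-1})z\|^2,\qquad |z|_b^2=\sum_{i\ge0}b^ie_i(z),$$

$$B_m(z)=q^m(1+\|z\|^2)+\sum_{i\ge0}q^{|i-m|}e_i(z).$$

The quantity $B_m(z)$ measures the part of $z$ that lies on levels close to $m$. Since $\|z-\pi_nz\|\le b^{-n/2}|z|_b$, each set $\{|z|_b\le C\}$ is compact.

**AS1:** The function $f$ is bounded below, and $f$ and $c$ are Fréchet-differentiable. For each $R$ there is a number $L(R)$ which, on the ball $\|x\|\le R$, bounds the norms of $c$, $\nabla f$ and $c'$ and is a Lipschitz constant of $\nabla f$ and $c'$.

**AS2:** There are $f_0\in\mathbb R$ and $\beta,\delta_0>0$ such that the set

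$$\mathcal S=\{x:\ f(x)\le f_0+2,\ \|c(x)\|\le\delta_0\}$$

is bounded, and $\|c'(x)^*y\|\ge\beta\|y\|$ for all $x\in\mathcal S$ and $y\in Y$. For each $\mu\in(0,1)$, a point $x^\mu\in\bigcup_nX_n$ with $\Phi(x^\mu,0,\mu)\le f_0$ is available.

For $x^\mu$ one may take a sufficiently fine projection of a feasible point at which $f<f_0$. Surjectivity is required of the original constraint only, and not of its discretizations.

The next two assumptions relate the problem to the subspaces.

**AS3:** For all $m\ge0$ and all $z$ with $\|x\|\le R$,

$$\|c(\pi_mx)-\pi_mc(x)\|^2+\|c'(\pi_mx)^*\pi_m\lambda-\pi_mc'(x)^*\lambda\|^2+\|(I-\pi_m)\nabla f(\pi_mx)\|^2\le L(R)B_m(z).$$

**AS4:** For each $R$ there are $\kappa>0$ and $L'$ such that, for all $m\ge0$ and all $z$ with $\|x\|\le R$,

$$\ell(x,\pi_m\lambda)-\ell(\pi_mx,\pi_m\lambda)\ge\kappa\|x-\pi_mx\|^2-L'B_m(z).$$

Assumption AS3 is the consistency estimate and AS4 is the Gårding inequality. The latter says that removing the fine scales of $x$ lowers the Lagrangian, up to interactions between levels near the cut. It does not imply convexity on any scale, as Theorem 4.9 will illustrate.

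The discretized functions are $f_n=f|_{X_n}$ and $c_n=\pi_nc|_{X_n}$, as in [19]. An *evaluation at level $n$* returns $f_n(x)$, $c_n(x)$ and the discrete gradient $\pi_n\nabla_x\ell(z)$ at a point $z\in Z_n$. We use the merit function

$$\Psi_\mu(z)=\Phi(x,\lambda,\mu)+\frac a4\|\nabla_x\ell(z)\|^2,\qquad a=\mu^{2/3}. \tag{2.2}$$

**Lemma 2.1** *Let AS1 and AS3 hold. Let $z\in Z_n$, $\|z\|\le R$ and $\mu,\delta\in(0,1]$. Each of $c(x)$, $\nabla_x\ell(z)$, $\nabla_x\Phi(x,\lambda,\mu)$, $\chi(z)$ and $\Psi_\mu(z)$ can be computed with error at most $\delta$ from at most two evaluations. Their levels are at most $n+C\log(2/\delta)$, where $C$ depends only on $R$, $\mu$, $q$ and $L(\cdot)$.*

**Proof.** For $m\ge n$ we have $\pi_mz=z$ and $B_m(z)\le2q^{m-n}(1+R^2)$. By AS3, the errors of $\pi_mc(x)$ and $\pi_m\nabla_x\ell(z)$ are then at most $Cq^{(m-n)/2}$. The values $\chi(z)$ and $\Psi_\mu(z)$ depend on these two vectors in a Lipschitz manner on bounded sets. For $\nabla_x\Phi$, we first approximate $\lambda+c(x)/\mu$, and then use (2.1) and the bound on $c'$. □

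All approximate quantities below are computed in this way, a tolerance larger than one being replaced by one. For this the algorithm must know $q$ and $L(\cdot)$, which take the place of the error bounds supplied to the algorithm of [19]. It does not use $\beta$, $\delta_0$, $\kappa$ or $L'$.

## 3 Description of the algorithm

At iteration $k$ we approximately minimize

$$F_k(x)=\Phi(x,\lambda_k,\mu)+\frac1{2a}\|x-x_k\|^2 \tag{3.1}$$

and make a first-order multiplier update. Both operations may raise the level. We then give up at most about half of the decrease of $\Psi_\mu$ in order to lower the level again. The penalty parameter is reduced only if one of three tests fails.

### Algorithm ALCOARSE

**Step 0 [Initialization].** A tolerance $\varepsilon\ge0$ and constants $\mu_0,\tau\in(0,1)$ are given. Set $z_0=(x^{\mu_0},0)$ and $k=0$. During iteration $k$ we write $\mu=\mu_k$, $a=\mu^{2/3}$ and $b=1+\mu^3$.

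**Step 1 [Test for convergence].** For $\delta=1,\frac12,\frac14,\dots$, compute $\tilde\chi\ge0$ with $|\tilde\chi-\chi(z_k)|\le\delta$. If $\tilde\chi+\delta\le\varepsilon$, stop. Otherwise, if $\tilde\chi\ge2\delta$, set $\omega_k=\tilde\chi/2$ and $\eta_k=a\omega_k^2/200$, and go to Step 2.

**Step 2 [Inner iteration].** Set $y_0=x_k$. For $j=0,1,\dots$, compute $g_j$ with $\|g_j-\nabla F_k(y_j)\|\le\mu\omega_k/4$. If $\|g_j\|\le3\mu\omega_k/4$, set $x^+=y_j$ and go to Step 3. Otherwise, go to Step 5b if $j\ge\mu^{-6}$, and set $y_{j+1}=y_j-\mu^2g_j$ if not.

**Step 3 [Update Lagrange multiplier estimate].** Compute a projection $\pi_nc(x^+)$ with $\|c(x^+)-\pi_nc(x^+)\|\le\mu^2\omega_k$. Set

$$\lambda^+=\lambda_k+\pi_nc(x^+)/\mu,\qquad z^+=(x^+,\lambda^+).$$

**Step 4 [Coarsening].** Let $n^+$ be the level of $z^+$. Compute approximations $\psi$ of $\Psi_\mu(z_k)$ and $\psi_l$ of $\Psi_\mu(\pi_lz^+)$, for $0\le l\le n^+$, with errors at most $\eta_k$. If $\psi-\psi_{n^+}<6\eta_k$, go to Step 5b. Otherwise let $m$ be the smallest index with

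$$\psi_m\le\tfrac12(\psi+\psi_{n^+}). \tag{3.2}$$

**Step 5 [Updates].** Execute Step 5a if

$$|\pi_mz^+|_b^2+b^m\omega_k^2\le1/\mu, \tag{3.3}$$

and Step 5b otherwise.

**Step 5a [Accept].** Set $z_{k+1}=\pi_mz^+$ and $\mu_{k+1}=\mu_k$. Increase $k$ and return to Step 1.

**Step 5b [Reduce the penalty parameter].** Set $\mu_{k+1}=\tau\mu_k$ and $z_{k+1}=(x^{\mu_{k+1}},0)$. Increase $k$ and return to Step 1.

We record some immediate properties. If the algorithm stops, then $\chi(z_k)\le\varepsilon$. If it goes on to Step 2, then

$$\omega_k\le\chi(z_k)\le3\omega_k\qquad\text{and}\qquad\omega_k>\varepsilon/3. \tag{3.4}$$

For $\varepsilon>0$, Step 1 ends at the latest when $3\delta\le\varepsilon$. For $\varepsilon=0$ it ends unless $z_k$ is already a KKT pair. Finally, (3.2) gives $\psi_m\le\psi-3\eta_k$. Hence, whenever Step 5a is executed,

$$\Psi_\mu(z_{k+1})\le\Psi_\mu(z_k)-\eta_k. \tag{3.5}$$

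The powers of $\mu$ and the restart in Step 5b are chosen to keep the proofs short. They are not tuned for practical use.

## 4 Convergence analysis for Algorithm ALCOARSE

### 4.1 Global convergence and complexity

Throughout this subsection AS1–AS4 hold, and $R$ bounds the norm on $\mathcal S$. The letter $K$ denotes constants that depend only on the data in these assumptions, and not on $\mu$, $k$ or $\varepsilon$. The phrase "for small $\mu$" refers to a threshold with the same dependence. Note that $a\to0$ and $\mu/a\to0$ as $\mu\to0$.

We show that no test can fail when $\mu$ is small. We call $z$ *admissible* if

$$\mu\|\lambda\|^2\le1\qquad\text{and}\qquad\Psi_\mu(z)\le f_0+1.$$

**Lemma 4.1** *The following statements hold for small $\mu$.*

*(i) If $\mu\|\lambda\|^2\le1$ and $\Phi(x,\lambda,\mu)\le f_0+1$, then $x\in\mathcal S$ and $\|c(x)\|\le K\mu^{1/2}$.*

*(ii) If $z$ is admissible, then $\chi(z)+\|\lambda\|\le K\mu^{-1/3}$.*

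*(iii) The point $(x^\mu,0)$ is admissible.*

**Proof.** If $\mu\|\lambda\|^2\le1$, Young's inequality gives

$$\Phi(x,\lambda,\mu)\ge f(x)+\frac1{4\mu}\|c(x)\|^2-1. \tag{4.1}$$

This proves (i), since $f$ is bounded below. For admissible $z$ it also gives $a\|\nabla_x\ell(z)\|^2\le K$. Statement (ii) then follows from $\beta\|\lambda\|\le\|\nabla_x\ell(z)\|+\|\nabla f(x)\|$. By (i) we have $x^\mu\in\mathcal S$, so that $\Psi_\mu(x^\mu,0)\le f_0+Ka$. This proves (iii). □

In the next two lemmas we drop the index $k$.

**Lemma 4.2** *Let $\mu$ be small and let $z=z_k$ be admissible. Then Step 2 finds a point $x^+\in\mathcal S$ with $F(x^+)\le F(x)$ and $\|\nabla F(x^+)\|\le\mu\omega$.*

**Proof.** On the ball of radius $R+1$, the norm and the Lipschitz constant of $\nabla F$ are at most $K/\mu$. Suppose that $F(y_j)\le F(x)$. Then $y_j\in\mathcal S$ by Lemma 4.1 (i). If a step is taken from $y_j$, its length is at most $K\mu\le1$, and $\langle\nabla F(y_j),g_j\rangle\ge\frac23\|g_j\|^2$. Therefore

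$$F(y_{j+1})\le F(y_j)-\mu^2\big(\tfrac23-K\mu\big)\|g_j\|^2\le F(y_j)-\tfrac14\mu^4\omega^2. \tag{4.2}$$

By induction, all $y_j$ lie in $\mathcal S$ and every step satisfies (4.2).

Let $\bar\lambda=\lambda+c(x)/\mu$, so that $\|\bar\lambda\|\le K\mu^{-1/2}$. For $y\in\mathcal S$ we have

$$\Phi(y,\lambda,\mu)-\Phi(x,\lambda,\mu)=\ell(y,\bar\lambda)-\ell(x,\bar\lambda)+\frac{\|c(y)-c(x)\|^2}{2\mu}\ge\langle\nabla F(x),y-x\rangle-K\mu^{-1/2}\|y-x\|^2.$$

For small $\mu$ we have $K\mu^{-1/2}\le1/(4a)$. Moreover $\|\nabla F(x)\|\le K\omega/\mu$ by (3.4). It follows that

$$F(y)-F(x)\ge-a\|\nabla F(x)\|^2\ge-Ka\omega^2/\mu^2.$$

By (4.2), at most $Ka\mu^{-6}<\mu^{-6}$ steps are taken. Step 2 thus ends with $\|g_j\|\le3\mu\omega/4$, which gives the bound on $\nabla F(x^+)$. □

The proximal step and the multiplier update together decrease the merit function. The argument follows [2, 21].

**Lemma 4.3** *In the situation of Lemma 4.2, let*

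$$p=\|x^+-x\|/a,\qquad \sigma^2=\|\nabla_x\ell(z)\|^2+p^2.$$

*Then, for small $\mu$,*

$$\omega\le2\sigma,\quad\|\nabla_x\ell(z^+)\|\le2\sigma,\quad\|c(x^+)\|\le K\mu\sigma,\quad\|\lambda^+\|\le K\mu^{-1/3}, \tag{4.3}$$

*and*

$$\Delta:=\Psi_\mu(z)-\Psi_\mu(z^+)\ge a\sigma^2/5\ge10\eta. \tag{4.4}$$

**Proof.** Write $r=\nabla_x\ell(z)$ and $r^+=\nabla_x\ell(z^+)$. Lemma 4.2, Step 3 and (2.1) give $\|r^+\|\le p+K\mu\omega$. Next,

$$c'(x^+)^*(\lambda^+-\lambda)=r^+-r-\big[\nabla_x\ell(x^+,\lambda)-\nabla_x\ell(x,\lambda)\big].$$

The bracket has norm at most $K(1+\|\lambda\|)ap\le Kp$. Hence AS2 and Step 3 give

$$\|\lambda^+-\lambda\|\le K(\sigma+\mu\omega),\qquad\|c(x^+)\|\le K\mu(\sigma+\mu\omega).$$

We deduce that

$$\omega\le\|r\|+\|c(x^+)\|+Kap\le\sigma+Ka(\sigma+\omega),$$

so that $\omega\le2\sigma$ for small $\mu$. Consequently $\|r^+\|\le p+K\mu\sigma$ and $\|\lambda^+-\lambda\|\le K\sigma$, and the first three bounds in (4.3) hold.

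The inequality $F(x^+)\le F(x)$ reads

$$\Phi(x^+,\lambda,\mu)\le\Phi(x,\lambda,\mu)-ap^2/2.$$

With (4.1) it gives $ap^2\le K$. Lemma 4.1 (ii) then yields $\sigma\le K\mu^{-1/3}$ and the bound on $\lambda^+$.

Finally, the multiplier update increases $\Phi$ by $\langle\lambda^+-\lambda,c(x^+)\rangle=\mu\|\lambda^+-\lambda\|^2$. Thus

$$\Delta\ge\frac a2p^2-K\mu\sigma^2+\frac a4\big(\|r\|^2-\|r^+\|^2\big)\ge\Big(\frac a4-K\mu\Big)\sigma^2.$$

This proves (4.4), since $\mu/a\to0$ and $\omega\le2\sigma$. □

We now transfer the Gårding inequality to the merit function. The resulting estimate controls the fine scales of the multiplier as well as those of $x$.

**Lemma 4.4** *In the situation of Lemma 4.3 we have, for small $\mu$ and all $l\ge0$,*

$$\Psi_\mu(\pi_lz^+)-\Psi_\mu(z^+)+\mu\|z^+-\pi_lz^+\|^2\le K\mu\sigma^2+\frac K\mu B_l(z^+). \tag{4.5}$$

**Proof.** In this proof we write $z^+=(x,\lambda)$ and $\pi_lz^+=(\hat x,\hat\lambda)$. We set $w=x-\hat x$, $\xi=\lambda-\hat\lambda$ and $B=B_l(z^+)$. Let $r$ and $\hat r$ be the values of $\nabla_x\ell$ at $z^+$ and at $\pi_lz^+$. Both $x$ and $\hat x$ have norm at most $R$.

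We have

$$\hat r-\pi_lr=(I-\pi_l)\nabla f(\hat x)+\pi_l\big(\nabla f(\hat x)-\nabla f(x)\big)+\big(c'(\hat x)^*\hat\lambda-\pi_lc'(x)^*\lambda\big).$$

By AS1 and AS3,

$$\|\hat r-\pi_lr\|\le K\big(\|w\|+\sqrt B\big). \tag{4.6}$$

Since $\|r\|\le2\sigma$ and $a^2\le\mu$, Young's inequality gives

$$\frac a4\big(\|\hat r\|^2-\|r\|^2\big)\le Ka\Big(\sigma\big(\|w\|+\sqrt B\big)+\|w\|^2+B\Big)\le\Big(\frac\kappa4+Ka\Big)\|w\|^2+K\mu\sigma^2+KB. \tag{4.7}$$

To bound $\xi$, we use the identity

$$c'(x)^*\xi=(r-\hat r)-\big[\nabla_x\ell(x,\hat\lambda)-\nabla_x\ell(\hat x,\hat\lambda)\big].$$

Since $x\in\mathcal S$, AS2, (4.3) and (4.6) give $\|\xi\|\le K(\sigma+\mu^{-1/3}\|w\|+\sqrt B)$. Hence

$$\mu\|\xi\|^2\le K\big(\mu\sigma^2+\mu^{1/3}\|w\|^2+B\big). \tag{4.8}$$

By AS3 we have $\|c(\hat x)\|^2\le2\|c(x)\|^2+KB$. Using AS4 and $\|c(x)\|\le K\mu\sigma$, we obtain

$$\begin{aligned}\Phi(\hat x,\hat\lambda,\mu)-\Phi(x,\lambda,\mu)&=\ell(\hat x,\hat\lambda)-\ell(x,\hat\lambda)-\langle\xi,c(x)\rangle+\frac{\|c(\hat x)\|^2-\|c(x)\|^2}{2\mu}\\&\le-\kappa\|w\|^2+\mu\|\xi\|^2+K\mu\sigma^2+KB/\mu.\end{aligned}$$

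We add (4.7) and the term $\mu(\|w\|^2+\|\xi\|^2)$, and then use (4.8). The coefficient of $\|w\|^2$ is at most $-3\kappa/4+K\mu^{1/3}$, which is negative for small $\mu$. The remaining terms give (4.5). □

The next lemma is the summation announced in the introduction.

**Lemma 4.5** *Let $z\in Z$, $m\ge0$, $\omega\ge0$ and $M>0$, and suppose that*

$$\|z-\pi_lz\|^2+\omega^2\le MB_l(z)\qquad\text{for }0\le l<m. \tag{4.9}$$

*Let $S=2/(1-\sqrt q)$. If $1<b\le q^{-1/2}$ and $(b-1)MS\le\frac12$, then*

$$|\pi_mz|_b^2+b^m\omega^2\le1+3\|z\|^2+\omega^2.$$

**Proof.** Let $V=\sum_ib^{\min(i,m)}e_i(z)$. This sum is finite and $V\ge|\pi_mz|_b^2$. We multiply (4.9) by $(b-1)b^l$ and sum over $l<m$. Since $\|z-\pi_lz\|^2=\sum_{i>l}e_i(z)$, the left-hand side becomes

$$V-\|z\|^2+(b^m-1)\omega^2.$$

For $l<m$ we have $b^l\le b^{\min(i,m)}b^{|i-l|}$. As $bq\le\sqrt q$, the right-hand side is at most

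$$(b-1)MS\,\big(1+\|z\|^2+V\big)\le\tfrac12\big(1+\|z\|^2+V\big).$$

Hence $V+2(b^m-1)\omega^2\le1+3\|z\|^2$, and the claim follows. □

**Lemma 4.6** *There is $\bar\mu>0$, depending only on the data in AS1–AS4, such that Step 5b is never executed when $\mu_k\le\bar\mu$.*

**Proof.** Let $\mu=\mu_k$ be small. The first iterate with this penalty parameter is admissible by Lemma 4.1 (iii). Step 5a preserves admissibility, by (3.3) and (3.5). It is therefore enough to show that an admissible $z_k$ which enters Step 2 leads to Step 5a.

Step 2 succeeds by Lemma 4.2. By (4.4) we have $\psi-\psi_{n^+}\ge8\eta_k$, so Step 4 selects a level $m$. Every $l<m$ violates (3.2), and hence

$$\Psi_\mu(\pi_lz^+)-\Psi_\mu(z^+)\ge\Delta/2-2\eta_k\ge\Delta/4\ge a\sigma^2/20.$$

We insert this in (4.5). For small $\mu$ we have $(a/20-K\mu)\sigma^2\ge4\mu\sigma^2\ge\mu\omega_k^2$, and thus

$$\|z^+-\pi_lz^+\|^2+\omega_k^2\le K\mu^{-2}B_l(z^+)\qquad\text{for }l<m.$$

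Since $b-1=\mu^3$, Lemma 4.5 applies for small $\mu$. With (4.3) and Lemma 4.1 (ii) it gives

$$|\pi_mz^+|_b^2+b^m\omega_k^2\le1+3\|z^+\|^2+\omega_k^2\le K\mu^{-2/3}\le1/\mu.$$

This is (3.3). □

We can now state the main result.

**Theorem 4.7** *Assume that AS1–AS4 hold. There are constants $\mu_{\min}>0$, $b_*>1$ and $C$, independent of $\varepsilon$, such that Algorithm ALCOARSE has the following properties.*

*(i) For all $k$ we have $\mu_k\ge\mu_{\min}$ and $|z_k|_{b_*}\le C$. In particular, the iterates and the multipliers lie in a compact set.*

*(ii) If $0<\varepsilon\le\frac12$, the algorithm stops with $\chi(z_k)\le\varepsilon$ after at most $C\varepsilon^{-2}$ iterations. It makes at most $C\varepsilon^{-2}\log(1/\varepsilon)$ evaluations, all at levels at most $C\log(1/\varepsilon)$.*

*(iii) If $\varepsilon=0$, then either some $z_k$ is a KKT pair, or the sequence is infinite and $\sum_k\chi(z_k)^2<\infty$. In the second case every subsequence has a further subsequence that converges in norm to a KKT pair.*

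*If an evaluation, a projection and a vector operation at level $n$ each cost at most $C_0^{\,n+1}$ for some constant $C_0$, then the total cost in (ii) is bounded by a polynomial in $1/\varepsilon$.*

**Proof.** By Lemma 4.6, $\mu_k\ge\mu_{\min}:=\min(\mu_0,\tau\bar\mu)$. The penalty parameters and the starting points $(x^\mu,0)$ therefore belong to finite sets that do not depend on $\varepsilon$. From now on, $C$ may depend on these sets. Every iterate is either a starting point or has passed (3.3). This proves (i) with $b_*=1+\mu_{\min}^3$.

All iterates satisfy $\mu_k\|\lambda_k\|^2\le1$, so $\Psi_{\mu_k}(z_k)$ is bounded below by (4.1). We sum (3.5) for each value of $\mu$. The number of iterations that end in Step 5b is bounded, and $\omega_k\le\chi(z_k)\le C$ at each of them. Hence

$$\sum_k\omega_k^2\le C.$$

With (3.4) this bounds the number of iterations in (ii). With (i) and the continuity of $\chi$ it proves (iii).

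It remains to bound the levels and the evaluations. An accepted level satisfies $b_*^m\le9/(\mu_{\min}\varepsilon^2)$, by (3.3) and (3.4). Thus every $z_k$ has level at most $C\log(1/\varepsilon)$.

Step 2 takes at most $\mu_{\min}^{-6}+1$ steps from a bounded point, and $\nabla F_k$ is bounded on bounded sets, uniformly in $k$. Hence all points used during an iteration have norm at most $C$, whether or not the iteration succeeds. All tolerances are at least $\varepsilon^2/C$.

By Lemma 2.1, each inner step, as well as Step 3, raises the level by at most $C\log(1/\varepsilon)$. Since their number is bounded, $n^+\le C\log(1/\varepsilon)$. Steps 1 and 4 each make at most $C\log(1/\varepsilon)$ evaluations, again at levels at most $C\log(1/\varepsilon)$. This proves (ii), and the last statement follows. □

### 4.2 Asymptotic convergence analysis

Convergence is faster when the limit points are regular.

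**AS5:** Each limit point $z_*$ of $\{z_k\}$ has a neighbourhood in which $\|z-z_*\|\le M\chi(z)$, for some $M$.

This holds if $f$ and $c$ are twice continuously differentiable and the linearized KKT operator is invertible at each limit point, which is the regularity condition used in [19].

**Theorem 4.8** *Assume that AS1–AS5 hold, that $\varepsilon=0$ and that the sequence $\{z_k\}$ is infinite. Then it has finitely many limit points. The residual $\chi(z_k)$ and the distance from $z_k$ to the set of limit points converge to zero R-linearly.*

**Proof.** The limit points are KKT pairs and form a compact set. By AS5 they are isolated, so there are finitely many. For large $k$ the penalty parameter has a fixed value $\mu$, and $\Psi_\mu(z_k)$ decreases to a limit $\Psi_*$, which is the value of $\Psi_\mu$ at every limit point. Moreover $\|z_k-z_*\|\le C\chi(z_k)$ for some limit point $z_*$. We have

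$$\ell(z_k)-\Psi_*=\ell(x_k,\lambda_*)-\ell(x_*,\lambda_*)+\langle\lambda_k-\lambda_*,c(x_k)\rangle\le C\chi(z_k)^2.$$

With (2.2), (3.4) and (3.5) this gives

$$\Psi_\mu(z_k)-\Psi_*\le C\chi(z_k)^2\le C'\big(\Psi_\mu(z_k)-\Psi_\mu(z_{k+1})\big).$$

Hence $\Psi_\mu(z_k)-\Psi_*$ decays geometrically, and so does $\chi(z_k)$. □

### 4.3 A lower bound without coarsening

Assumptions AS1–AS4 do not make ordinary descent efficient.

**Theorem 4.9** *Let the spaces $X_n$ be strictly increasing, let $Y=\{0\}$ and let $0<p<1$. There are a function $f$, a point $x^\circ\in X_3$ and a constant $\gamma>0$ with the following properties.*

*(i) Assumptions AS1–AS4 hold with $x^\mu=x^\circ$.*

*(ii) If $x\in X_n$ can be joined to $x^\circ$ by a continuous path in the set $\{f\le f(x^\circ)\}$, then $\|\nabla f(x)\|\ge\gamma(n+2)^{-1/p}$.*

The proof is in Appendix B. Statement (ii) applies, for instance, to the discretized algorithm of [19] when its subproblems are solved by a warm-started gradient method with step size at most the reciprocal of the Lipschitz constant of $\nabla f$. Whatever the refinement rule, accuracy $\varepsilon$ then requires a level of at least $(\gamma/\varepsilon)^p-2$. If $\dim X_n\ge2^n$, the cost is exponential in $\varepsilon^{-p}$. From the same starting point, Algorithm ALCOARSE needs only $O(\log(1/\varepsilon))$ levels.

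We also note that the factor in front of $\log(1/\varepsilon)$ must depend on the problem, for any algorithm. On $\ell^2$, with one coordinate per level, let

$$f(x)=\tfrac12\sum_{i\ge0}(x_i-x_{i-1})^2+\kappa\|x\|^2,\qquad x_{-1}=1.$$

Assumptions AS1–AS4 hold. The minimizer has coordinates $e^{-\theta(i+1)}$, where $\cosh\theta=1+\kappa$, so that $\theta\le\sqrt{2\kappa}$. By strong convexity, $\|\nabla f\|\ge2\kappa e^{-(n+2)\sqrt{2\kappa}}$ on $X_n$.

## 5 Approximation of variational problems

### 5.1 Approximation scheme

Let $\Omega\subset\mathbb R^d$ be a bounded, connected, polyhedral Lipschitz domain. Let $\mathcal T_n$ be nested, shape-regular, quasi-uniform simplicial meshes of size comparable to $2^{-n}$. We take $X=H_0^1(\Omega;\mathbb R^N)$ with the norm $\|Du\|_{L^2}$. The space $X_n$ consists of the functions in $X$ that are piecewise affine on $\mathcal T_n$.

Let $A:\mathbb R^{N\times d}\to\mathbb R^M$ be linear. Let $Y$ be a closed subspace of $L^2(\Omega;\mathbb R^M)$ that contains $A\,Du$ for all $u\in X$ and is invariant under averaging over the elements of each $\mathcal T_n$. The space $Y_n$ consists of the piecewise constant functions in $Y$. This pair need not satisfy a discrete inf-sup condition.

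We extend all functions by zero and write $[v]_t^2=\int_{\mathbb R^d}|\zeta|^{2t}|\hat v(\zeta)|^2\,d\zeta$. For $0<t<1$ this is a constant multiple of

$$\int_{\mathbb R^d}\|v(\cdot+h)-v\|_{L^2}^2\,|h|^{-d-2t}\,dh. \tag{5.1}$$

We fix $s=1/4$. We shall use the relations $|\int v\cdot w|\le[v]_s[w]_{-s}$ and $[Dw]_{-s}=[w]_{1-s}$, together with two standard estimates:

$$[y]_s\le C2^{sn}\|y\|_{L^2}\qquad\text{if $y$ is piecewise constant on }\mathcal T_n, \tag{5.2}$$

$$[D\varphi]_{-s}\le C2^{-sn}\|\varphi\|\qquad\text{if $\varphi\in X$ is orthogonal to }X_n. \tag{5.3}$$

Estimate (5.2) follows from (5.1) and the bound $\|y(\cdot+h)-y\|_{L^2}^2\le C\min(1,2^n|h|)\|y\|_{L^2}^2$.

To obtain (5.3), let $G\in H^s(\mathbb R^d)$, and let $u_G\in X$ represent the functional $v\mapsto\int G\cdot Dv$. On a bounded Lipschitz domain, the inverse of the Dirichlet Laplacian maps $H^{s-1}(\Omega)$ boundedly into $H^{1+s}(\Omega)$ for $0\le s<1/2$ [12]. Hence $\|u_G\|_{H^{1+s}(\Omega)}\le C[G]_s$, and

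$$\int G\cdot D\varphi=\langle u_G-\pi_nu_G,\varphi\rangle\le C2^{-sn}[G]_s\|\varphi\|.$$

We say that a differentiable map $H$ from $X$ to $Y$ or to $\mathbb R$ is *of lower order* if, for some $q<1$ and uniformly on bounded sets,

$$\|H(x)-\pi_mH(\pi_mx)\|+\|H'(x)-\pi_mH'(\pi_mx)\pi_m\|\le Cq^m. \tag{5.4}$$

Here $\pi_m$ is the identity on $\mathbb R$. By (5.3) we have $\|u-\pi_mu\|_{L^2}\le C2^{-sm}\|u\|$. Thus $\int|u|^2$ and $\int g\cdot u$, with $g\in L^2$, are of lower order.

### 5.2 Application to quasiconvex integrals

We consider

$$f(u)=\int_\Omega W(Du)+f_1(u),\qquad c(u)=A\,Du+c_1(u), \tag{5.5}$$

under the following assumption on the integrand.

**AS6:** The function $W:\mathbb R^{N\times d}\to\mathbb R$ has a derivative $DW$ with Lipschitz constant $L_W$. It is strongly quasiconvex: there is $\kappa_0>0$ such that

$$\int_Q\big(W(P+D\varphi)-W(P)\big)\ge\kappa_0\int_Q|D\varphi|^2$$

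for all matrices $P$, all cubes $Q$ and all $\varphi\in H_0^1(Q;\mathbb R^N)$.

**Lemma 5.1** *Let AS6 hold. Let $G\in H^s(\mathbb R^d;\mathbb R^{N\times d})$, and let $w\in H^1(\mathbb R^d;\mathbb R^N)$ have compact support. Then, for all $h>0$,*

$$\int\big(W(G+Dw)-W(G)\big)\ge\frac{\kappa_0}2\|Dw\|_{L^2}^2-C\big(h^{2s}[G]_s^2+h^{-2s}[Dw]_{-s}^2\big),$$

*where $C$ depends only on $d$, $\kappa_0$ and $L_W$.*

The proof is in Appendix A.

**Theorem 5.2** *Let AS6 hold, and let $f_1$ and $c_1$ be of lower order. Then the problem defined by (5.5) satisfies AS3 and AS4 for the spaces of §5.1. Hence Theorem 4.7 applies to it whenever AS1 and AS2 hold.*

**Proof.** Take $q\in[2^{-s},1)$ such that (5.4) holds for $f_1$ and $c_1$. We apply (5.4) at $x$ and at $\pi_mx$. This shows that $f_1$ and $c_1$ change the left-hand side of AS4, and each of the three norms in AS3, by at most $Cq^m(1+\|\lambda\|)$. These changes are covered by the first term of $B_m$. We may therefore assume that $f_1=0$ and $c_1=0$.

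Let $z=(u,\lambda)$, and set $v=\pi_mu$, $w=u-v$, $\hat\lambda=\pi_m\lambda$ and $h=2^{-m}$. We apply (5.2) to the components of $z$ on the levels $i\le m$, and (5.3) to the components of $u$ on the levels $i>m$. With the Cauchy-Schwarz inequality this gives

$$h^s[Dv]_s+h^s[\hat\lambda]_s+h^{-s}[Dw]_{-s}\le C\sum_iq^{|i-m|}\sqrt{e_i(z)}\le C\sqrt{B_m(z)}. \tag{5.6}$$

We have $|\int\hat\lambda\cdot A\,Dw|\le C[\hat\lambda]_s[Dw]_{-s}\le CB_m(z)$. Hence AS4, with $\kappa=\kappa_0/2$, follows from Lemma 5.1 with $G=Dv$.

We turn to the three terms in AS3. Since $A\,Dv\in Y_m$, estimate (5.2) gives

$$\|c(v)-\pi_mc(u)\|=\sup_{y\in Y_m,\ \|y\|\le1}\int y\cdot A\,Dw\le Ch^{-s}[Dw]_{-s}.$$

The constant operator $c'$ maps $X_m$ into $Y_m$, so that $\pi_mc'^*\lambda=\pi_mc'^*\hat\lambda$. Let $\varphi$ range over the unit ball of $X_m^\perp$. By (5.3),

$$\|c'^*\hat\lambda-\pi_mc'^*\lambda\|=\sup_\varphi\int\hat\lambda\cdot A\,D\varphi\le Ch^s[\hat\lambda]_s.$$

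By (5.1) we have $[DW(Dv)-DW(0)]_s\le L_W[Dv]_s$, and therefore

$$\|(I-\pi_m)\nabla f(v)\|=\sup_\varphi\int\big(DW(Dv)-DW(0)\big)\cdot D\varphi\le Ch^s[Dv]_s.$$

Now AS3 follows from (5.6). □

In the following case all assumptions can be checked from the data.

**Corollary 5.3** *Let AS6 hold with $N=d\ge2$, and let $g$ be piecewise constant on $\mathcal T_0$. Apply Algorithm ALCOARSE, with $x^\mu=0$, to the problem*

$$\text{minimize }\int_\Omega\big(W(Du)-g\cdot u\big)\quad\text{subject to}\quad\operatorname{div}u=0,\quad u\in H_0^1(\Omega;\mathbb R^d).$$

*For $0<\varepsilon\le\frac12$ it returns a piecewise affine $u$ and a piecewise constant $\lambda$ with*

$$\|\operatorname{div}DW(Du)+D\lambda+g\|_{H^{-1}}+\|\operatorname{div}u\|_{L^2}\le\varepsilon.$$

*It uses at most $\varepsilon^{-C}$ real arithmetic operations and evaluations of $W$ and $DW$, where $C$ is independent of $\varepsilon$.*

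*For $\varepsilon=0$, either it reaches a solution of the Euler-Lagrange system, or its iterates are relatively compact in $H_0^1\times L^2$ and all their limit points are solutions.*

*The same statements hold without the constraint, for all $N$ and $d$.*

**Proof.** Let $Y$ be the space of functions in $L^2(\Omega)$ with mean zero, or $\{0\}$ in the unconstrained case. The gradient of $f$ is Lipschitz continuous. Taking $P=0$ in AS6 gives $\int_\Omega W(Du)\ge|\Omega|W(0)+\kappa_0\|u\|^2$. Thus $f$ is bounded below and has bounded level sets. The divergence maps $X$ onto $Y$ [10], and $u=0$ is feasible. Hence AS1 and AS2 hold, and Theorem 5.2 applies.

An evaluation or a projection at level $n$ consists of sums over $O(2^{dn})$ elements and a discrete Poisson problem. Its cost is polynomial in $2^{dn}$. The result follows from Theorem 4.7. □

The same argument covers the nonlinear constraint $\int|u|^2=1$. One takes $A=0$, lets $Y$ be the space of constants, and starts from a normalized finite element function. Uniform surjectivity on $\mathcal S$ follows, for small $\delta_0$, from $c'(u)u=2\int|u|^2$.

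## 6 Conclusion

We have coupled the discretization level of an augmented Lagrangian method to the decrease of a merit function, allowing the level to fall as well as rise. Under AS1–AS4 this keeps the iterates and the multipliers in a compact set and bounds the level by a multiple of $\log(1/\varepsilon)$. For the quasiconvex problems of Corollary 5.3 the total cost is polynomial in $1/\varepsilon$.

The results concern stationary points, which need not be minimizers. The degree of the polynomial depends on the problem, and our estimate of it is crude. The example of Theorem 4.9 belongs to the abstract class and is not an integral functional. Integrands of more than quadratic growth, and constraints that are nonlinear in the highest derivative, are not covered by §5. We have not tested the algorithm numerically.

## References

[1] E. Bänsch, P. Morin and R. H. Nochetto. An adaptive Uzawa FEM for the Stokes problem: convergence without the inf-sup condition. *SIAM J. Numer. Anal.*, 40:1207–1229, 2002.

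[2] J. Bolte, S. Sabach and M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Math. Oper. Res.*, 43:1210–1232, 2018.

[3] E. Börgens, C. Kanzow, P. Mehlitz and G. Wachsmuth. New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions. *SIAM J. Optim.*, 30:2956–2982, 2020.

[4] M. Brunner, G. Gantner, C. Lietz and D. Praetorius. Quasi-optimal complexity of iterative Galerkin methods driven by an elliptic reconstruction error estimator. arXiv:2605.20057, 2026.

[5] A. Cohen, W. Dahmen and R. DeVore. Adaptive wavelet schemes for nonlinear variational problems. *SIAM J. Numer. Anal.*, 41:1785–1823, 2003.

[6] A. R. Conn, N. Gould, A. Sartenaer and Ph. L. Toint. Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints. *SIAM J. Optim.*, 6:674–703, 1996.

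[7] G. Di Fratta, T. Führer, G. Gantner and D. Praetorius. Adaptive Uzawa algorithm for the Stokes equation. *ESAIM: M2AN*, 53:1841–1870, 2019.

[8] G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.*, 17:618–628, 1979.

[9] L. C. Evans. Quasiconvexity and partial regularity in the calculus of variations. *Arch. Rational Mech. Anal.*, 95:227–252, 1986.

[10] V. Girault and P.-A. Raviart. *Finite Element Methods for Navier-Stokes Equations*. Springer, 1986.

[11] S. Gratton, A. Sartenaer and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM J. Optim.*, 19:414–444, 2008.

[12] D. Jerison and C. E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. *J. Funct. Anal.*, 130:161–219, 1995.

[13] C. Kanzow, D. Steck and D. Wachsmuth. An augmented Lagrangian method for optimization problems in Banach spaces. *SIAM J. Control Optim.*, 56:272–291, 2018.

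[14] J. Kristensen and G. Mingione. The singular set of Lipschitzian minima of multiple integrals. *Arch. Rational Mech. Anal.*, 184:341–369, 2007.

[15] B. Liu, K. Deng, Z. Wang and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.

[16] S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.*, 157:715–742, 2003.

[17] G. Olikier, K. A. Gallivan and P.-A. Absil. Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points. arXiv:2201.03962.

[18] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1:97–116, 1976.

[19] E. W. Sachs and A. Sartenaer. A class of augmented Lagrangian algorithms for infinite-dimensional optimization with equality constraints. Report, Département de Mathématique, FUNDP, Namur, 2005.

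[20] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.

[21] Y. Xie and S. J. Wright. Complexity of proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints. *J. Sci. Comput.*, 86, 2021.

[22] J. C. Ziems and S. Ulbrich. Adaptive multilevel inexact SQP methods for PDE-constrained optimization. *SIAM J. Optim.*, 21:1–40, 2011.

[23] Gårding inequalities, uniqueness and full regularity for small data. Preprint, arXiv:2612.29790, 2026.

[24] Gradient flows of quasiconvex energies: existence and weak-strong uniqueness. Preprint, arXiv:2612.37093, 2026.

## Appendix

### A Proof of Lemma 5.1

Define

$$E(P,H)=W(P+H)-W(P)-DW(P)\cdot H=\int_0^1\big(DW(P+tH)-DW(P)\big)\cdot H\,dt.$$

Then

$$|E(P,H)|\le\tfrac12L_W|H|^2,\qquad|E(P,H)-E(P',H)|\le2L_W|P-P'|\,|H|. \tag{A.1}$$

Since $\int Dw=0$, the linear term satisfies

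$$\Big|\int DW(G)\cdot Dw\Big|\le L_W[G]_s[Dw]_{-s}\le L_W\big(h^{2s}[G]_s^2+h^{-2s}[Dw]_{-s}^2\big). \tag{A.2}$$

It remains to bound $\int E(G,Dw)$ from below.

We cover $\mathbb R^d$ by a grid of cubes $Q$ of side $h$, and write $v_Q$ for the mean of $v$ over $Q$. Jensen's inequality and (5.1) give, for $0<t<1$,

$$\sum_Q\int_Q|v-v_Q|^2\le Ch^{2t}[v]_t^2. \tag{A.3}$$

Fix $\vartheta\in(0,1)$ with $(\kappa_0+\frac32L_W)d\vartheta\le\kappa_0/4$. Let $S_Q$ be the part of $Q$ outside the concentric cube of side $(1-\vartheta)h$. A given point lies in $\bigcup_QS_Q$ for a fraction at most $d\vartheta$ of all translates of the grid. We may therefore choose the grid so that

$$\sum_Q\int_{S_Q}|Dw|^2\le d\vartheta\|Dw\|_{L^2}^2. \tag{A.4}$$

Let $\zeta_Q$ be a cut-off function with values in $[0,1]$ that vanishes on $\partial Q$, equals one on $Q\setminus S_Q$, and satisfies $|D\zeta_Q|\le C/(\vartheta h)$. Set $\varphi_Q=\zeta_Q(w-w_Q)$. Then $D\varphi_Q=Dw$ on $Q\setminus S_Q$, while on $S_Q$

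$$|D\varphi_Q|^2\le2|Dw|^2+Ch^{-2}|w-w_Q|^2.$$

By AS6 we have $\int_QE(G_Q,D\varphi_Q)\ge\kappa_0\int_{Q\setminus S_Q}|Dw|^2$. The first bound in (A.1), used on $S_Q$, then gives

$$\int_QE(G_Q,Dw)\ge\kappa_0\int_Q|Dw|^2-\big(\kappa_0+\tfrac32L_W\big)\int_{S_Q}|Dw|^2-Ch^{-2}\int_Q|w-w_Q|^2.$$

We sum over $Q$ and use (A.4), together with (A.3) for $t=1-s$. This yields

$$\sum_Q\int_QE(G_Q,Dw)\ge\tfrac34\kappa_0\|Dw\|_{L^2}^2-Ch^{-2s}[Dw]_{-s}^2. \tag{A.5}$$

By the second bound in (A.1) and by (A.3) with $t=s$, replacing $G_Q$ by $G$ changes the left-hand side by at most

$$Ch^s[G]_s\|Dw\|_{L^2}\le\tfrac14\kappa_0\|Dw\|_{L^2}^2+Ch^{2s}[G]_s^2.$$

With (A.2) and (A.5) this proves the lemma. □

### B Proof of Theorem 4.9

We cut a narrow valley into the function $\|x\|^2$, along a curve that passes through all levels and descends very slowly.

*The curve.* For $i\ge1$, choose a unit vector $v_i\in X_i$ orthogonal to $X_{i-1}$. Let $\phi(t)=\max(1-t^2/4,0)^3$ and $\alpha=1/p-1$. For $t\ge2$, let $U(t)$ be the unit vector in the direction of $\sum_i\phi(t-i)v_i$, and set

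$$\Gamma(t)=\big(1+\tfrac14t^{-\alpha}\big)^{1/2}U(t).$$

The vector $\Gamma(t)$ involves only the $v_i$ with $|i-t|<2$. The derivatives $\Gamma'$ and $\Gamma''$ are bounded.

Since $(\log\phi)''<0$ on $(-2,2)$, the ratio $\phi(t-i-1)/\phi(t-i)$ has a positive derivative wherever both terms are positive. Hence $U$ is injective and $U'\ne0$. Moreover, $U(t+1)$ is obtained from $U(t)$ by shifting the indices, and $U(t)\perp U(t')$ if $|t-t'|\ge4$. By compactness there is $c_0>0$ with

$$\|\Gamma(t)-\Gamma(t')\|\ge\|U(t)-U(t')\|\ge c_0\min(|t-t'|,1). \tag{B.1}$$

The first inequality holds because $U(t)$ is the projection of $\Gamma(t)$ onto the unit ball.

Let $\rho(x)$ be the distance from $x$ to the curve, and let $0<r\le\min(1/10,c_0/5)$. If $\rho(x)\le r$, then (B.1) confines the nearly optimal parameters to a bounded interval. A nearest point $\Gamma(t)$ therefore exists, and it satisfies

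$$\langle x-\Gamma(t),\Gamma'(t)\rangle(t'-t)\le0\qquad\text{for all }t'\ge2. \tag{B.2}$$

By Taylor's formula, $\langle x-\Gamma(t),\Gamma(t')-\Gamma(t)\rangle\le Cr|t-t'|^2$.

Now let $\Gamma(t')$ be nearest to a second point $x'$ with $\rho(x')\le r$. If $|t-t'|\le1$, we add the last inequality to its counterpart for $x'$ and use (B.1). For small $r$ this gives

$$\|\Gamma(t)-\Gamma(t')\|\le2\|x-x'\|.$$

If $|t-t'|>1$, the same bound follows from $\|\Gamma(t)-\Gamma(t')\|\ge4r$. We fix such an $r$. On the set $\{\rho<r\}$ the nearest point $P(x)$ is then unique and Lipschitz continuous, and $\rho^2$ has gradient $2(x-P(x))$.

*The function.* Let $\theta$ be smooth and nonincreasing, with $\theta(0)=1$ and $\theta=0$ on $[r^2/4,\infty)$. Define

$$f(x)=\|x\|^2-\tfrac12\theta\big(\rho(x)^2\big),\qquad x^\circ=\Gamma(2).$$

Then $\nabla f(x)=2x$ if $\rho(x)\ge r/2$. Otherwise

$$\nabla f(x)=2x+\nu(x)\big(x-P(x)\big),\qquad\nu(x)=-\theta'\big(\rho(x)^2\big)\ge0. \tag{B.3}$$

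Thus $\nabla f$ is Lipschitz continuous. Since $f(x)\ge\|x\|^2-\frac12$ and $f(x^\circ)\le3/4$, AS1 and AS2 hold with $f_0=3/4$.

*Proof of (i).* Take $q=1/2$, and write $\hat x=\pi_mx$ and $w=x-\hat x$. We have

$$f(x)-f(\hat x)=\|w\|^2-\tfrac12\theta\big(\rho(x)^2\big)+\tfrac12\theta\big(\rho(\hat x)^2\big).$$

This is at least $\|w\|^2$ if $\rho(x)\ge r/2$. Otherwise let $P(x)=\Gamma(t)$. There are three cases.

- If $t\le m-1$, then $\Gamma(t)\in X_m$. Hence $\rho(\hat x)\le\rho(x)$ and $f(x)-f(\hat x)\ge\|w\|^2$.
- If $t\ge m+2$, then $\Gamma(t)\perp X_m$. Hence $\|w\|^2\ge3/4$ and $f(x)-f(\hat x)\ge\|w\|^2/3$.
- If $m-1<t<m+2$, then $\sum_{|i-m|\le3}e_i(x)\ge3/4$. Hence $B_m(x)\ge3/32$ and $f(x)-f(\hat x)\ge\|w\|^2-6B_m(x)$.

This proves AS4 with $\kappa=1/3$.

By (B.3), the vector $(I-\pi_m)\nabla f(\hat x)$ is bounded. It vanishes unless $\rho(\hat x)<r/2$ and $P(\hat x)=\Gamma(t)$ with $m-1<t<m+2$. In that case $B_m(x)\ge B_m(\hat x)\ge3/32$. This proves AS3.

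*Proof of (ii).* On the set $\{\rho=r/2\}$ we have $f\ge(1-r/2)^2>3/4$. A path that starts at $x^\circ$ and stays in $\{f\le f(x^\circ)\}$ therefore stays in $\{\rho<r/2\}$. Let $x\in X_n$ lie on such a path, with $P(x)=\Gamma(t)$. Then $\Gamma(t)$ is not orthogonal to $X_n$, so that $t<n+2$. By (B.2) and (B.3),

$$\langle\nabla f(x),\Gamma'(t)\rangle=2\langle\Gamma(t),\Gamma'(t)\rangle+\big(2+\nu(x)\big)\langle x-\Gamma(t),\Gamma'(t)\rangle\le-\tfrac14\alpha t^{-1-\alpha}.$$

Since $\Gamma'$ is bounded and $1+\alpha=1/p$, statement (ii) follows. □
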